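\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title{\textsc{Sample covariance matrices and the limits of Carleman's condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_p$ be a real $p\times n$ matrix with independent entries, where $p/n\to y\in(0,\infty)$. Assume that the odd moments of the entries are small and that the even moments, multiplied by $n$, converge uniformly to a Riemann integrable profile. Under a Carleman condition involving all partitions, Bose and Sen proved that $X_pX_p^T$ has a limiting spectral distribution which is determined by its moments. We find how far this condition can be relaxed.

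Suppose the sup norms of the profile have moderate growth and are attained, up to an exponential factor, on a positive fraction of the rows. Then the limiting moments determine a distribution \emph{if and only if} Carleman's condition holds with special symmetric partitions in place of all partitions. Necessity comes from a lower bound on the proportion of singular values in every interval of a fixed length. Without these two assumptions, the profile forces the spectral distribution to converge if and only if a Stieltjes moment problem is determinate at almost every point. Sparse matrices with iid entries separate the three conditions, and show that moderate growth cannot be dropped.
\end{abstract}

\noindent\textbf{Key words and phrases.} Limiting spectral distribution, sample covariance matrix, exploding moments, special symmetric partition, Carleman's condition, Stieltjes moment problem, infinite divisibility, variance profile.

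\section{Introduction}

The \emph{empirical spectral distribution} (ESD) $\mu_S$ of a real symmetric $p\times p$ random matrix $S$ puts mass $1/p$ at each eigenvalue. Its expectation is the \emph{expected ESD} (EESD), and a weak limit of either is a \emph{limiting spectral distribution} (LSD). We consider $S_p=X_pX_p^T$, where $X_p$ is a real $p\times n$ matrix with independent entries $x_{ij}$ whose laws may depend on $i$, $j$ and $n$. Throughout, $p/n\to y\in(0,\infty)$.

The entries have \emph{exploding moments} when $n\E x_{ij}^{2k}$ can stay of order one for every $k$, as it does for sparse matrices. Zakharevich \cite{Z} studied Wigner matrices of this kind. For $S_p$ with iid entries, Benaych-Georges and Cabanal-Duvillard \cite[Theorem 3.2]{BC} and Noiry \cite{N} described the LSD by its moments when the limits of $n\E x_{ij}^{2k}$ grow at most geometrically. Bose, Saha, Sen and Sen \cite{BSSS} for Wigner matrices, and Bose and Sen \cite{BS,BS2} for $S_p$, allowed these limits to be functions $g_{2k}$ of the position of the entry. They expressed the limiting moments as sums over special symmetric partitions. They also replaced geometric growth by Carleman's condition for the sequence whose classical cumulants are the sup norms of the $g_{2k}$.

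That condition does two jobs. It ensures that the LSD exists, and it ensures that the partition formula identifies the LSD. We show that the two jobs have different thresholds, both strictly beyond the condition in \cite{BS}.

Our main result, Theorem \ref{thm:det}, concerns identification. Under a regularity assumption on $\{g_{2k}\}$ (Assumption B below), Carleman's condition with special symmetric partitions is necessary as well as sufficient. For general measures Carleman's condition is not necessary, even when the moments grow regularly. The usual converses need a density with some convexity; see Pakes \cite{Pa}. They do not apply here, since the LSD is not explicit and may be purely atomic. We instead show that rare rows, with carefully tuned lengths, place enough singular values in every interval of a fixed length.

Theorem \ref{thm:ex} concerns existence and does not use Assumption B. It gives the weakest condition on $\{g_{2k}\}$ under which the ESD must converge. Theorem \ref{thm:examples} contains the examples. In one of them the weights of a sparse matrix satisfy Carleman's condition and the LSD exists, but the LSD is not determined by its moments.

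\section{Main results}

Let $\mathcal P(k)$ be the set of partitions of $[k]=\{1,\dots,k\}$. For a sequence $\{c_j\}$ and a partition $\sigma$, put $c_\sigma=\prod_{V\in\sigma}c_{|V|}$. A closed walk of length $2k$ on a tree defines a partition of $[2k]$, in which two steps share a block when they use the same edge. The partitions obtained in this way are the \emph{special symmetric partitions} of \cite{BSSS}; see \cite[Sections 5 and 6]{BS}. They form the set $SS(2k)$.

A moment sequence of a finite measure on $[0,\infty)$ is \emph{determinate} if it belongs to only one measure on $[0,\infty)$. We use the same word for the measure.

\medskip
\noindent\textbf{Assumption A.} The entries are independent and have all moments, and there are bounded Riemann integrable functions $g_{2k,n}$ on $[0,1]^2$ such that, for every $k\ge1$:
\begin{enumerate}
\item[(i)] $n\E x_{ij}^{2k}=g_{2k,n}(i/p,j/n)$, and $n^{a}\max_{i,j}|\E x_{ij}^{2k-1}|\to0$ for all $a<1$.
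\item[(ii)] $g_{2k,n}\to g_{2k}$ uniformly.
\end{enumerate}

These are parts (i) and (ii) of Assumption A in \cite{BS}, with our $X_p$ standing for the truncated matrix there. We call $g=\{g_{2k}\}$ the \emph{profile} of the array. Put $M_{2k}=\sup|g_{2k}|$ and $M_{2k-1}=0$. The remaining hypothesis of \cite[Theorem 2.1]{BS} is
\begin{equation}\label{eq:C}
\sum_{k\ge1}\alpha_{2k}^{-1/2k}=\infty,\qquad\text{where}\quad\alpha_{2k}=\sum_{\sigma\in\mathcal P(2k)}M_\sigma .
\end{equation}
Whether or not it holds, all limit points of the EESD have the same moments $\beta_k$, given in \eqref{eq:beta}. Define
\[
s_{2k}=\sum_{\sigma\in SS(2k)}M_\sigma,\qquad m_k=M_{2k}^{1/2k},\qquad L_k=\max_{1\le j\le k}\sqrt{k/j}\;m_j,\qquad f_{2k}(u)=\int_0^1g_{2k}(u,v)\,dv .
\]

\noindent\textbf{Assumption B.} We have $M_2>0$, and there are $A\ge1$ and a set $U\subset[0,1]$ of positive measure such that:
\begin{enumerate}
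\item[(i)] (Moderate growth.) $M_{2j+2k}\le A^{j+k}M_{2j}M_{2k}$ for all $j,k\ge1$.
\item[(ii)] $f_{2k}(u)\ge A^{-k}M_{2k}$ for all $k\ge1$ and $u\in U$.
\end{enumerate}

\begin{theorem}\label{thm:det}
Under Assumptions A and B the following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $\{\beta_k\}$ is determinate.
\item[(b)] $\sum_k s_{2k}^{-1/2k}=\infty$.
\item[(c)] $\sum_k 1/L_k=\infty$.
\end{enumerate}
If they fail, there are $K>0$ and a nondecreasing $\phi:[0,\infty)\to[0,\infty)$ such that every limit point $\mu$ of the EESD satisfies
\begin{equation}\label{eq:lower}
\mu\{x:|\sqrt x-r|\le K\}\ge e^{-\phi(r)}\ \ \text{for all } r\ge0,\qquad\text{and}\qquad\int_1^\infty\frac{\phi(r)}{r^2}\,dr<\infty .
\end{equation}
\end{theorem}

In particular, under Assumption B determinacy does not depend on $y$.

\begin{theorem}\label{thm:ex}
Let $g$ be the profile of an array satisfying Assumption A. Then $\{g_{2k+2}(u,v)\}_{k\ge0}$ is a moment sequence on $[0,\infty)$ for almost every $(u,v)$.
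\begin{enumerate}
\item[(a)] Suppose it is determinate for almost every $(u,v)$. Then for every array satisfying Assumption A with profile $g$, the ESD of $S_p$ converges weakly almost surely. The limit depends only on $g$ and $y$.
\item[(b)] Otherwise, some array with symmetric entries satisfies Assumption A with profile $g$ and has no LSD. Its EESD does not converge, and almost surely its ESD does not converge.
\end{enumerate}
\end{theorem}

Let $W\ge0$ be a random variable with all moments finite. The \emph{sparse array with weight $W$} has iid entries, each the product of a uniform sign, a copy of $W$ and a $Ber(1/n)$ variable, all independent. It satisfies Assumption A with $g_{2k}\equiv\E W^{2k}$, and it satisfies B(ii).

Let $\mathcal E$ be a standard exponential variable. Let $d(s)$ be the distance from $s$ to the set $(-\infty,1]\cup\{2,4,8,\dots\}$, and put
\[
\Psi_\theta(t)=t\,2^{\theta d(\log_2t)},\qquad t>0,\quad 0\le\theta\le1 .
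\]

\begin{theorem}\label{thm:examples}
Consider the sparse array with weight $W$.
\begin{enumerate}
\item[(a)] Let $W=\Psi_\theta(\mathcal E)$. For every $\theta\in[0,1]$, Assumption B holds, $\sum_k M_{2k}^{-1/2k}=\infty$, and Theorem \ref{thm:ex}(a) applies. The LSD is determinate if and only if $\theta\le1/2$. Condition \eqref{eq:C} holds if and only if $\theta=0$.
\item[(b)] Let $W$ be the least element of $\{1,2,4,\dots\}$ which is at least $\mathcal E^2$. Then Assumption B holds and $\sum_k M_{2k}^{-1/2k}<\infty$. Theorem \ref{thm:ex}(a) still applies, and the LSD is indeterminate.
\item[(c)] For every real sequence $\{\Lambda_k\}$ there is a $W$ with $M_{2k}\ge\Lambda_k$ for all $k\geq 1$, such that the LSD exists and is determinate.
\end{enumerate}
\end{theorem}

\begin{remark}
By (c), Assumption B(i) cannot be removed from Theorem \ref{thm:det}, and without it no bound on growth is necessary for determinacy. We give no criterion for determinacy of $\{\beta_k\}$ outside Assumption B. Example (b) shows that Theorem \ref{thm:det} is not a general fact about regular moment sequences: there $\{M_{2k+2}\}$ is determinate although $m_k$ is of order $k^2$.
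\end{remark}

\section{Relation to existing results}\label{sec:rel}

\subsection{Triangular iid entries and variance profiles}

Let $g_{2k}=h^{2k}C_{2k}$, where $C_2>0$ and $h$ is Riemann integrable and not almost everywhere zero. This covers the iid, variance profile and triangular models of \cite[Section 3]{BS}. For some $c>0$, the set $\{v:|h(u,v)|\ge c\}$ has measure at least $c$ for a set of $u$ of positive measure. So B(ii) holds.

For B(i) it is enough that, for some constants $C\geq1$ and $a\geq 0$,
\begin{equation}\label{eq:reg}
m_k\le C(k/j)^am_j\qquad\text{for all } j\le k .
\end{equation}
Indeed, then $M_{2j+2k}=m_{j+k}^{2j}m_{j+k}^{2k}\le(Ce^a)^{2j+2k}M_{2j}M_{2k}$. For example, take the weight $W=\mathcal E^a$ with $a>0$, and any variance profile $h$ as above. Then $L_k$ is of order $k^{\max(a,1/2)}$, so $\{\beta_k\}$ is determinate exactly when $a\le1$.

\subsection{Wigner matrices}

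When $y=1$ and the $g_{2k}$ are symmetric, $\beta_k$ is the limiting moment of order $2k$ of the Wigner matrix in \cite{BSSS}; see \cite[Corollary 2.1]{BS}. By fact (F1) below, Theorem \ref{thm:det} also decides, under Assumption B, when those moments determine a distribution on $\mathbb R$.

\subsection{Results without moment assumptions}

Belinschi, Dembo and Guionnet \cite{BDG} treated heavy-tailed entries. Jung \cite{J} obtained the LSD of Wigner matrices whose iid entries have row sums converging to an infinitely divisible law. These results assume convergence of laws, whereas Assumption A gives only convergence of moments. Male \cite[Proposition A.1]{M} observed that, in the iid case, the limiting parameters are the moments of a measure.

Given these works, Theorem \ref{thm:ex}(a) is a standard truncation argument, and the substance of that theorem is the converse for arbitrary profiles. Likewise, (b)$\Rightarrow$(a) in Theorem \ref{thm:det} is implicit in \cite{BS}, and the substance is the converse.

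\subsection{The moment problem}

Berg \cite{Be} showed that convolution can destroy determinacy. Theorem \ref{thm:examples}(a) and (b) are spectral counterparts of this. Lemma \ref{lem:krein} is a version of Krein's criterion for masses of intervals; Pedersen \cite{Pe} gave a version for discrete measures. Minchev \cite{Mi} also obtains indeterminacy by prescribing jumps of a L\'evy process, in a different problem. The form of $L_k$ is modelled on Lata\l a's estimates \cite{L} for moments of sums.

\section{Trees, singular values and moment sequences}

Each $\sigma\in SS(2k)$ determines its tree and its walk up to relabelling. Root the tree at the start of the walk, and let $r(\sigma)+1$ be the number of vertices at even distance from the root. Attach a variable in $[0,1]$ to each vertex. For a block $V$, let $u_V$ and $v_V$ be the variables at the even and odd ends of its edge. The moment formula of \cite{BS} is
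\begin{equation}\label{eq:beta}
\beta_k=\sum_{\sigma\in SS(2k)}y^{r(\sigma)}\int_{[0,1]^{|\sigma|+1}}\prod_{V\in\sigma}g_{|V|}(u_V,v_V).
\end{equation}
In particular $\beta_k\le\max(1,y)^ks_{2k}$.

Write $\lambda_1(X)\ge\dots\ge\lambda_p(X)$ for the square roots of the eigenvalues of $XX^T$. Mirsky's inequality \cite{Mir} gives, for $m\ge1$,
\begin{equation}\label{eq:mirsky}
\sum_i|\lambda_i(X)-\lambda_i(Y)|^{2m}\le\Tr\big((X-Y)(X-Y)^T\big)^m .
\end{equation}
The rank inequality \cite[Theorem A.44]{BaS} says that the distribution functions of $\mu_{XX^T}$ and $\mu_{YY^T}$ differ by at most $\operatorname{rank}(X-Y)/p$.

For a finite measure $\mu$ on $[0,\infty)$ with all moments, let $\hat\mu$ be the symmetric measure on $\mathbb R$ whose image under $x\mapsto x^2$ is $\mu$. We use three classical facts; see \cite{Ak,Si}.
\begin{enumerate}
\item[(F1)] $\mu$ is determinate if and only if $\hat\mu$ is the only measure on $\mathbb R$ with its moments. This holds if and only if $\inf\int|P|^2d\hat\mu=0$, the infimum being over complex polynomials with $P(\ii)=1$.
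\item[(F2)] (Carleman.) If $\sum_k(\int x^kd\mu)^{-1/2k}=\infty$, then $\mu$ is determinate.
\item[(F3)] An indeterminate sequence has two distinct solutions $\tau^0,\tau^1$ on $[0,\infty)$, the Friedrichs and Krein solutions, with $\int(1+r\xi)^{-1}d(\tau^1-\tau^0)(\xi)\ge0$ for all $r>0$.
\end{enumerate}

\section{Proofs}

The letters $c$ and $C$ denote positive constants which may change from line to line. We first record the moment computation of \cite{BS} under slightly weaker hypotheses.

\begin{lemma}\label{lem:mom}
Suppose the entries are independent and $\sqrt n\max_{i,j}|\E x_{ij}|\to0$. Suppose that for each $k$ the functions $(u,v)\mapsto n\E x_{\lceil up\rceil,\lceil vn\rceil}^{2k}$ are uniformly bounded and converge almost everywhere to $g_{2k}$.
\begin{enumerate}
\item[(i)] Centring the entries changes neither $g$ nor the limit points of the EESD.
\item[(ii)] The EESDs are tight, and each limit point has moments $\beta_k$. For centred entries, $p^{-1}\E\Tr S_p^k\to\beta_k$.
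\item[(iii)] If the EESD converges, the ESD converges almost surely to the same limit. If it does not, then almost surely the ESD does not converge.
\end{enumerate}
\end{lemma}

Assumption A implies these hypotheses, since Riemann integrable functions are continuous almost everywhere.

\begin{proof}
(i) Centring changes $(n\E x_{ij}^{2k})^{1/2k}$ by at most $\sqrt n|\E x_{ij}|$. Also $p^{-1}\sum_{i,j}(\E x_{ij})^2\to0$, so \eqref{eq:mirsky} applies with $m=1$.

(ii) Tightness follows from the bound on $p^{-1}\E\Tr S_p$. Centre the entries and expand the trace as a sum over closed walks on the complete bipartite graph. A walk using some edge only once contributes zero. Since $\E|x_{ij}|^m=O(1/n)$ for each $m\ge2$, the other walks with $b$ edges and $b'$ vertices contribute $O(n^{b'-b-1})$ to $p^{-1}\E\Tr S_p^k$. So only trees survive, and bounded convergence gives \eqref{eq:beta}. The moments pass to limit points by uniform integrability.

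(iii) This is the argument of \cite{GL}. Let $f$ be smooth with compact support. By the rank inequality, changing one column of $X_p$ changes $\int f\,d\mu_{S_p}$ by $O(1/p)$. The bounded differences inequality and the Borel--Cantelli lemma give $\int f\,d\mu_{S_p}-\E\int f\,d\mu_{S_p}\to0$ almost surely. Both assertions follow.
\end{proof}

\begin{lemma}\label{lem:part}
For any nonnegative sequence $\{M_{2k}\}$, put $\gamma_k=\sum_{\pi\in\mathcal P(k)}\prod_{V\in\pi}M_{2|V|}$.
\begin{enumerate}
\item[(i)] $s_{2k}\le4^k\gamma_k\le(8eL_k^2)^k$.
\item[(ii)] Under B(i), $\gamma_{2k}\le(8A^2)^k\gamma_k^2$.
\item[(iii)] If $k=jb$ with $j,b$ positive integers, then
\[
\gamma_k^{1/2k}\ge e^{-1/2}\,b^{1/2-1/(2j)}m_j,\qquad\alpha_{2k}^{1/2k}\ge e^{-1}b^{1-1/(2j)}m_j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The walk of $\sigma\in SS(2k)$ makes $k$ steps away from the root, and a step towards the root has only one available edge. So $\sigma$ is determined by the set of these $k$ times and by its restriction to that set. The restriction halves each block. Hence $s_{2k}\le4^k\gamma_k$. Next,
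\begin{equation}\label{eq:comp}
\frac{\gamma_k}{k!}=\sum_{b\ge1}\frac1{b!}\sum_{\substack{j_1+\dots+j_b=k\\ j_l\ge1}}\ \prod_{l=1}^b\frac{M_{2j_l}}{j_l!} .
\end{equation}
There are fewer than $2^k$ compositions of $k$, and $M_{2j}\le(jL_k^2/k)^j\le j!\,(eL_k^2/k)^j$ for $j\le k$. Thus $\gamma_k\le(2eL_k^2)^k$.

(ii) Cut a composition of $2k$ with $b$ parts at the point $k$. This gives two compositions of $k$, with $b_1$ and $b_2$ parts, and the map is at most two-to-one. We have $b_1!\,b_2!\le(b_1+b_2-1)!\le b!$. At most one part is split, which by B(i) costs a factor at most $A^{2k}$. So \eqref{eq:comp} gives $\gamma_{2k}/(2k)!\le2A^{2k}(\gamma_k/k!)^2$.

(iii) The number of partitions of $[jb]$ into $b$ blocks of size $j$ is $(jb)!/(j!^{\,b}\,b!)\ge e^{-jb}b^{jb-b}$. Use this with block sizes $j$ and $2j$.
\end{proof}

By (i) and (F2), $\{\beta_k\}$ is determinate whenever $M_{2k}\le C^k$.

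The next three lemmas give the lower bound and its consequence. The first passes from the lengths of the rows to the singular values.

\begin{lemma}\label{lem:rows}
Let the entries of $X$ be independent and centred, with $p\max_{i,j}\E x_{ij}^2\le H$ for some $H>0$. Put $S=XX^T$. Then for all $r\ge0$ and $K>0$,
\[
\E\mu_S\{x:|\sqrt x-r|\le K+\sqrt{2H}\}\ge\frac1{2p}\sum_{i=1}^p\PP\big(|\sqrt{S_{ii}}-r|<K\big).
\]
\end{lemma}

\begin{proof}
Let $\mu_i$ be the spectral measure of $S$ at the coordinate vector $e_i$, so that $\mu_S=p^{-1}\sum_i\mu_i$. If $S_{ii}=0$, then $\mu_i=\delta_0$. Otherwise
\[
\int(\sqrt x-\sqrt{S_{ii}})^2d\mu_i\le\frac1{S_{ii}}\int(x-S_{ii})^2d\mu_i=\frac1{S_{ii}}\sum_{l\ne i}S_{il}^2 .
\]
Given row $i$, the right side has expectation $S_{ii}^{-1}\sum_{l\ne i}\sum_jx_{ij}^2\,\E x_{lj}^2\le H$. By Markov's inequality, $\mu_i\{x:|\sqrt x-\sqrt{S_{ii}}|\le\sqrt{2H}\}$ has conditional expectation at least $1/2$.
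\end{proof}

The second is the main step. Moments locate mass only up to a constant \emph{factor}. Infinite divisibility lets us correct the error scale by scale, until it is at most an \emph{additive} constant.

\begin{lemma}\label{lem:id}
Let $D\ge1$, and let $\{a_k\}$ be positive and nondecreasing, with $a_{2k}\le Da_k$ and $\sum1/a_k<\infty$. There are $K>0$ and a nondecreasing $\phi\ge0$, with $\int_1^\infty\phi(r)r^{-2}dr<\infty$, such that the following holds. If $T\ge0$ is infinitely divisible and $a_k/D\le(\E T^k)^{1/2k}\le Da_k$ for all $k$, then
\[
\PP(|\sqrt T-r|<K)\ge e^{-\phi(r)}\qquad\text{for all }r\ge0 .
\]
\end{lemma}

\begin{proof}
All constants depend only on $D$ and $\{a_k\}$. Write $T=T'+J(1)$ with independent summands. Here $J$ is the compound Poisson process of jumps larger than $1$, and $T'\ge0$ contains the drift and the other jumps. The rate $\rho$ of $J$ is at most $\E T\le D^2a_1^2$. Also $\E e^{T'}\le e^{2\E T}$, so $\|T'\|_k\le Ck$.

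\smallskip\noindent\textbf{Step 1: One scale.} Put $R=\sqrt{J(1)}$. Since $a_k$ is monotone and $\sum1/a_k<\infty$, we have $a_k/k\to\infty$. So for $k\ge k_0$,
\[
\|R\|_{2k}\ge a_k/(2D),\qquad\|R\|_{4k}\le D^2a_k .
\]
The Paley--Zygmund inequality for $R^{2k}$ and Markov's inequality for $R^{4k}$ give
\[
\PP\Big(\frac{a_k}{4D}\le R\le4D^5a_k\Big)\ge\frac9{16}(2D^3)^{-4k}-(4D^3)^{-4k}\ge\frac12(2D^3)^{-4k}.
\]
Let $k_l$ be the number of $k$ with $4D^5a_k\le2^l$, and choose $l_0\ge1$ with $k_{l_0}\ge k_0$. Interchanging sums,
\begin{equation}\label{eq:kl}
\sum_{l\geq l_0}2^{-l}k_l\le\sum_k1/a_k<\infty .
\end{equation}
For $l\ge l_0$ we have $a_{k_l}\ge a_{k_l+1}/D>2^l/(4D^6)$. Fix an integer $N\ge256D^{14}$ and put $I_l=[4^l/N,4^l]$. Then $\PP(J(1)\in I_l)\ge e^{-C_1k_l}$.

\smallskip\noindent\textbf{Step 2: A shorter time.} Let $\mathcal N$ be the number of jumps of $J$ in $[0,1]$. Since $\PP(\mathcal N>x)\le e^{2\rho-x}$, there is $C_2$ with $\PP(\mathcal N>C_2k_l)\le\frac12e^{-C_1k_l}$. For $t\le1$, the probability of $m$ jumps in $[0,t]$ is at least $t^m\PP(\mathcal N=m)$. The sizes of the jumps are independent of their number. Hence for $0<t\le1/2$ and $l\ge l_0$,
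\begin{equation}\label{eq:short}
\PP(J(t)\in I_l)\ge t^{C_2k_l}\,\PP\big(J(1)\in I_l,\ \mathcal N\le C_2k_l\big)\ge t^{C_3k_l}.
\end{equation}

\smallskip\noindent\textbf{Step 3: All scales.} Let $2^h\le r<2^{h+1}$ with $h\ge l_0$. For $l=h,h-1,\dots,l_0$ in turn, set aside $4N$ consecutive time slots of length $t_l=2^{l-h}/(8N)$. Their total length is at most $1$.

Call $r^2-J(t)$ the \emph{deficit} at time $t$. If the deficit exceeds $4^l$ at the start of a slot of level $l$, require the increment of $J$ over that slot to lie in $I_l$. Require no jump in the other slots, and none in the unused part of $[0,1]$.

Suppose level $l$ starts with a deficit in $[0,4^{l+1}]$, as level $h$ does. Each required increment lowers the deficit by at least $4^l/N$ and leaves it nonnegative. So level $l$ ends with a deficit in $[0,4^l]$. By \eqref{eq:short}, the requirement in a slot of level $l$ has conditional probability at least $e^{-\rho t_l}t_l^{C_3k_l}$ given the past. Therefore
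\[
\PP\big(0\le r^2-J(1)\le4^{l_0}\big)\ge\exp\Big(-\rho-C\sum_{l=l_0}^h(h-l+1)k_l\Big).
\]
For $r<2^{l_0}$ this holds with an empty sum, by requiring $J(1)=0$.

Independently of $J$, we have $T'\le2D^2a_1^2$ with probability at least $1/2$. Since $|\sqrt T-r|\le|T-r^2|^{1/2}$, the asserted bound holds with
\[
\phi(r)=C+C\sum_{l=l_0}^h(h-l+1)k_l .
\]
This function is nondecreasing. Its integral is finite by \eqref{eq:kl}, because
\[
\sum_{h\ge l_0}2^{-h}\sum_{l=l_0}^h(h-l+1)k_l=4\sum_{l\ge l_0}2^{-l}k_l .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:krein}
A probability measure on $[0,\infty)$ which has all moments and satisfies \eqref{eq:lower}, with $\phi\geq0$ nondecreasing, is indeterminate.
\end{lemma}

The proof is in Section \ref{sec:app}.

\subsection{Proof of Theorem \ref{thm:det}}

Lemma \ref{lem:part}(i) gives (c)$\Rightarrow$(b). The bound after \eqref{eq:beta} and (F2) give (b)$\Rightarrow$(a). Now assume $\sum1/L_k<\infty$. By Lemma \ref{lem:krein}, it remains to prove \eqref{eq:lower}. By Lemma \ref{lem:mom}(i) we may centre the entries.

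\smallskip\noindent\textbf{Step 1: Limits of the rows.} By Fubini's theorem and bounded convergence, for almost every $u$ and with $i=\lceil up\rceil$,
\[
\sum_j\E x_{ij}^{2k}\to f_{2k}(u)\qquad\text{for all }k .
\]
Remove the exceptional points from $U$. For $u\in U$, the variables $S_{ii}=\sum_jx_{ij}^2$ are tight. They are row sums of a null array, so every subsequential limit $T$ is infinitely divisible. Expanding $\E S_{ii}^k$ and using uniform integrability,
\[
\E T^k=\sum_{\pi\in\mathcal P(k)}\prod_{V\in\pi}f_{2|V|}(u).
\]
By B(ii),
\begin{equation}\label{eq:T}
A^{-k}\gamma_k\le\E T^k\le\gamma_k .
\end{equation}
Fix one such limit $T_0$, and put $a_k=(\E T_0^k)^{1/2k}$ and $D=2A$. The sequence $a_k$ is positive and nondecreasing. Lemma \ref{lem:part}(ii) gives $a_{2k}\le Da_k$. By \eqref{eq:T}, every limit $T$, for every $u\in U$, satisfies the moment bounds of Lemma \ref{lem:id}.

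\smallskip\noindent\textbf{Step 2: $\sum1/a_k<\infty$.} Since $L_k$ is nondecreasing and $\sum1/L_k<\infty$, we have $L_k\ge k$ for large $k$. Let $j$ attain the maximum defining $L_k$. Then $m_j\ge\sqrt k$. On the other hand, the doubling bound gives
\[
m_j\le\gamma_j^{1/2j}\le\sqrt A\,a_j\le Cj^C .
\]
So $j\ge ck^c$, and $k^{1/j}$ is bounded. With $b=\lfloor k/j\rfloor$, Lemma \ref{lem:part}(iii) and \eqref{eq:T} yield $a_k\ge a_{jb}\ge cL_k$.

\smallskip\noindent\textbf{Step 3: The lower bound.} Let $K$ and $\phi$ be given by Lemma \ref{lem:id}. Applying the portmanteau theorem along subsequences, for every $u\in U$ and $r\ge0$,
\[
\liminf_n\PP\big(|\sqrt{S_{ii}}-r|<K\big)\ge e^{-\phi(r)},\qquad i=\lceil up\rceil .
\]
Lemma \ref{lem:rows} applies for large $n$ with $H=yM_2+1$. By Fatou's lemma and the portmanteau theorem for closed sets, every limit point $\mu$ satisfies
\[
\mu\{x:|\sqrt x-r|\le K+\sqrt{2H}\}\ge\tfrac12|U|\,e^{-\phi(r)} .
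\]
Enlarging $K$ and adding a constant to $\phi$ gives \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:ex}}

For $i=\lceil up\rceil$ and $j=\lceil vn\rceil$, define $\tau_{u,v,n}(d\xi)=n\xi\,\PP(x_{ij}^2\in d\xi)$. For almost every $(u,v)$, its $k$th moment tends to $g_{2k+2}(u,v)$ for all $k\ge0$. Any weak limit point has these moments, which proves the first assertion.

\smallskip\noindent\textbf{Step 1: Proof of (a).} Centre the entries. For almost every $(u,v)$, the measures $\tau_{u,v,n}$ converge weakly to the unique solution of the moment problem. For $B\ge1$ put $x_{ij}^B=\max(-B,\min(x_{ij},B))$. Then $|\E x_{ij}^B|\le\E x_{ij}^2/B=O(1/n)$, and
\[
n\E(x_{ij}^B)^{2k}=\int\frac{\min(\xi,B^2)^k}{\xi}\,d\tau_{u,v,n}(\xi).
\]
The integrand extends to a continuous function on $[0,\infty)$ bounded by $B^{2k-2}$. So the truncated array satisfies the hypotheses of Lemma \ref{lem:mom}. Its profile depends only on $g$ and $B$, and is bounded by $B^{2k-2}M_2$. Its limiting moments are therefore determinate, and its EESD converges to a measure $\mu_B$ depending only on $g$, $y$ and $B$.

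We have $\E(x_{ij}-x_{ij}^B)^2\le\E x_{ij}^4/B^2$. By \eqref{eq:mirsky}, if $\mu$ is a limit point of the EESD of $S_p$, then $\hat\mu$ is within $\sqrt{M_4}/B$ of $\hat\mu_B$ in the bounded Lipschitz metric. Hence $\mu=\lim_{B\to\infty}\mu_B$, and Lemma \ref{lem:mom}(iii) gives (a).

\smallskip\noindent\textbf{Step 2: Two arrays with profile $g$.} We turn to (b). At each point $w\in[0,1]^2$ where $\{g_{2k+2}(w)\}$ is an indeterminate moment sequence, take $\tau_w^0,\tau_w^1$ from (F3). Put
\[
\Delta_w(\kappa)=\int_0^\kappa\int\frac{d(\tau_w^1-\tau_w^0)(\xi)}{1+r\xi}\,dr=\int\frac{\log(1+\kappa\xi)}{\xi}\,d(\tau_w^1-\tau_w^0)(\xi),
\]
where the last integrand equals $\kappa$ at $\xi=0$. The inner integral in the middle is nonnegative, analytic in $r>0$ and not identically zero. So $\Delta_w$ is positive and increasing on $(0,\infty)$.

Let $H=(1+y)M_2+1$ and $\kappa_0=(1+2H)^{-2}$. For some $\delta>0$, the set $E=\{w:\Delta_w(\kappa_0)\ge\delta\}$ has outer measure at least $2\delta$.

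Consider the cells $[\frac{i-1}p,\frac ip]\times[\frac{j-1}n,\frac jn]$. By Riemann integrability, there are integers $K_n\to\infty$ such that $g_2,\dots,g_{2K_n}$ oscillate by at most $1/K_n$ on all but $o(pn)$ cells. Call $(i,j)$ \emph{good} if its cell has this property and meets $E$. For large $n$ there are at least $\delta pn$ good pairs. For each, choose a point $w=w_{ij}\in E$ in its cell.

Put $\epsilon=n^{-1/2}$. For good $(i,j)$ and $a\in\{0,1\}$, let $x_{ij}^a$ be the symmetric variable such that
\[
\E F\big((x_{ij}^a)^2\big)=\frac1n\int\frac{F(\xi+\epsilon)}{\xi+\epsilon}\,d\tau_w^a(\xi)\qquad\text{for Borel } F\geq 0 \text{ with } F(0)=0 .
\]
For large $n$ this defines a law, with $\PP(x_{ij}^a\ne0)\le M_2\epsilon\le1/2$. For the other pairs, and for small $n$, let $x^0_{ij}=x_{ij}^1$ be the original entry times an independent uniform sign. Uniformly over good pairs,
\[
n\E(x_{ij}^a)^{2k}=\int(\xi+\epsilon)^{k-1}d\tau_w^a=g_{2k}(i/p,j/n)+o(1).
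\]
Take the entries in different positions to be independent. Then both arrays $X^0$ and $X^1$ satisfy Assumption A with profile $g$: let $g_{2k,n}=g_{2k}$ away from the grid points.

\smallskip\noindent\textbf{Step 3: The effect of one entry.} Let $\Phi(X)=\log\det(I+XX^T)$. For a $p\times n$ matrix $Y$ and a pair $(i,j)$, put
\[
G=(I+YY^T)^{-1},\qquad G'=(I+Y^TY)^{-1},\qquad\kappa=G_{ii}G'_{jj}\in(0,1],\qquad b=(GY)_{ij}.
\]
The matrix $\left(\begin{smallmatrix}I&Y\\-Y^T&I\end{smallmatrix}\right)$ has determinant $e^{\Phi(Y)}$ and inverse $\left(\begin{smallmatrix}G&-GY\\Y^TG&G'\end{smallmatrix}\right)$. The determinant formula for a perturbation of rank two gives
\[
\Phi(Y+xe_ie_j^T)-\Phi(Y)=\log q(x),\qquad q(x)=(1+bx)^2+\kappa x^2 .
\]
We claim that
\begin{equation}\label{eq:err}
\big|\tfrac12\log\big(q(x)q(-x)\big)-\log(1+\kappa x^2)\big|\le6b^2(x^2+x^4).
\end{equation}
The difference on the left equals $\log|1-\zeta|$, where $\zeta=b^2x^2/(1+\ii\sqrt\kappa\,x)^2$. It is always at most $b^2x^2$, and it is at least $-2b^2x^2$ if $b^2x^2\le1/2$.

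Suppose $b^2x^2>1/2$. We have $b^2\le(GYY^TG)_{ii}\le G_{ii}$. Similarly $b^2\le G'_{jj}$, because $GY=YG'$. So $\kappa\ge b^4$, and
\[
q(\pm x)\ge\frac\kappa{\kappa+b^2}\ge\frac{b^2}{1+b^2}\ge\frac1{1+2x^2}.
\]
The difference is then at least $-3x^2\ge-6b^2x^4$. This proves \eqref{eq:err}.

The function $\xi\mapsto\log(1+\kappa\xi)/\xi$ is $1$-Lipschitz, and the $x_{ij}^a$ are symmetric. So for good $(i,j)$ and fixed $Y$,
\begin{equation}\label{eq:swap}
\E\Phi(Y+x_{ij}^1e_ie_j^T)-\E\Phi(Y+x_{ij}^0e_ie_j^T)\ge\frac1n\big(\Delta_{w_{ij}}(\kappa)-C\epsilon-Cb^2\big),
\end{equation}
where $C$ depends only on $M_2$ and $M_4$.

\smallskip\noindent\textbf{Step 4: Interpolation.} We use a form of Lindeberg's replacement method; compare \cite{Ch}. Let $X(t)$ have independent entries, each with the law of $x_{ij}^1$ with probability $t$ and the law of $x_{ij}^0$ otherwise. Let $Y^{ij}$ be $X(t)$ with entry $(i,j)$ set to zero, and let $\kappa_{ij},b_{ij}$ be the corresponding quantities of Step 3. Then $\frac d{dt}\E\Phi(X(t))$ is the sum, over good pairs, of the expectation of the left side of \eqref{eq:swap} at $Y=Y^{ij}$.

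For a good pair, $X(t)=Y^{ij}$ with probability at least $1/2$, independently of $Y^{ij}$. Hence, with $\|\cdot\|_F$ the Frobenius norm,
\[
\sum_{(i,j)\text{ good}}\E b_{ij}^2\le2\,\E\big\|(I+X(t)X(t)^T)^{-1}X(t)\big\|_F^2\le p/2 .
\]
By Jensen's inequality, $G_{ii}\ge(1+(YY^T)_{ii})^{-1}$ and $G'_{jj}\ge(1+(Y^TY)_{jj})^{-1}$. For $Y=Y^{ij}$ and large $n$, the sum $(YY^T)_{ii}+(Y^TY)_{jj}$ has mean at most $H$. So $\PP(\kappa_{ij}\ge\kappa_0)\ge1/2$, and $\E\Delta_{w_{ij}}(\kappa_{ij})\ge\delta/2$. Integrating over $t\in[0,1]$,
\[
p^{-1}\E\Phi(X^1)-p^{-1}\E\Phi(X^0)\ge\delta^2/2-o(1).
\]

If $p^{-1}\E\Phi(X^0)$ does not converge, take $X_p=X^0$. Otherwise take $X^0$ for even $n$ and $X^1$ for odd $n$. In both cases $\int\log(1+x)\,d\E\mu_{S_p}$ does not converge. The EESDs have bounded means, so $\log(1+x)$ is uniformly integrable. Thus the EESD does not converge, and Lemma \ref{lem:mom}(iii) completes the proof. \qed

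\section{Sparse arrays and the three conditions}

This section proves Theorem \ref{thm:examples}. Here $m_k=\|W\|_{2k}$.

\subsection{Proof of parts (a) and (b)}

Write $\Psi=\Psi_\theta$. Since $d$ is $1$-Lipschitz, $\Psi(t)/t^{1-\theta}$ is nondecreasing and $\Psi(t)/t^2$ is nonincreasing. Using $\PP(\mathcal E\ge k)=e^{-k}$ and $\Psi(\mathcal E)\le\Psi(k)(1+\mathcal E^2/k^2)$, we get
\[
e^{-1/2}\Psi(k)\le m_k\le17\Psi(k).
\]
So \eqref{eq:reg} holds, and with it Assumption B. The sequence $m_k$ is nondecreasing and $\Psi(k)=k$ infinitely often. Hence $\sum1/m_k=\infty$. Also $M_{2k+2}^{1/2k}=m_{k+1}^{1+1/k}\le Cm_{k+1}$. By (F2), Theorem \ref{thm:ex}(a) applies.

If $\theta\le1/2$, then $\Psi(t)/\sqrt t$ is nondecreasing and $L_k\le Cm_k$. By Theorem \ref{thm:det} the LSD is determinate.

Every $k\ge8$ lies in an interval $[j,j^2]$ with $j=2^{3\cdot2^l}$ and $l\ge0$ an integer. For such $j$ we have $\Psi(j)=j^{1+\theta/3}$. Put $z=k/j^{4/3}$. Then
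\[
\Psi(k)=k\max(z,1/z)^\theta,\qquad\sqrt{k/j}\,\Psi(j)=k\,z^{-1/2}j^{(2\theta-1)/6}.
\]
If $\theta>1/2$, the first quantity is at least $kz^{1/2}$. Taking the geometric mean of the two,
\[
L_k\ge ck\,j^{(2\theta-1)/12}\ge ck^{1+(2\theta-1)/24}.
\]
By Theorem \ref{thm:det} the LSD is indeterminate.

The $\alpha_{2k}$ are the even moments of a compound Poisson variable with rate $1$ and jumps $\pm W$. So $\alpha_{2k}^{1/2k}$ is nondecreasing. Lemma \ref{lem:part}(iii), with $b=\lfloor k/j\rfloor\le j$, gives
\[
\alpha_{2k}^{1/2k}\ge ck\,\Psi(j)/j\ge ck^{1+\theta/6}.
\]
Thus \eqref{eq:C} fails for $\theta>0$. For $\theta=0$ the compound Poisson variable has an exponential moment, so \eqref{eq:C} holds. This proves (a).

In (b) we have $\mathcal E^2\le W\le1+2\mathcal E^2$, so $m_k$ and $L_k$ are of order $k^2$. Assumption B holds by \eqref{eq:reg}, and $\{\beta_k\}$ is indeterminate by Theorem \ref{thm:det}. Let $\tau(d\xi)=\xi\,\PP(W^2\in d\xi)$ and $P_l(x)=\prod_{j=0}^l(1-4^{-j}x^2)$. Then $P_l(\ii)\ge1$, while
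\[
\int P_l^2\,d\hat\tau\le\sum_{j>l}4^{j(2j+1)}\exp\big(-2^{(j-1)/2}\big)\longrightarrow0 .
\]
By (F1), $\tau$ is determinate. So Theorem \ref{thm:ex}(a) applies. \qed

\subsection{Proof of part (c)}

Let $\nu$ be a measure on $(0,\infty)$ with mass at most $1$ and all moments finite. Regard it as the law of a weight $W$, with the missing mass at $0$. For a polynomial $F$ put $\mathcal L_\nu(F)=\int|F|^2d\hat\mu$, where $\mu$ is any limit point of the EESD. By \eqref{eq:beta}, this is a continuous function of the numbers $\int x^{2k}d\nu$, $1\le k\le\deg F$.

\begin{lemma}\label{lem:add}
Let $\nu$ have bounded support and mass less than $1$. Let $\epsilon>0$, let $\ell\ge1$ be an integer, and put $\nu_w=\nu+w^{1-2\ell}\delta_w$. There is an integer $\ell'>\ell$ such that, for all large $w$, some polynomial $F$ of degree less than $\ell'$ satisfies $F(\ii)=1$ and $\mathcal L_{\nu_w}(F)<\epsilon$.
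\end{lemma}

\begin{proof}
The LSDs $\mu$ and $\mu_w$ for $\nu$ and $\nu_w$ exist and are determinate, because the weights are bounded. By (F1), choose $P$ with $P(\ii)=1$ and $\mathcal L_\nu(P)<\epsilon$. Let $N\ge\max(1,\deg P)$ be an integer. The constants below do not depend on $w$.

Put $q=w^{1-2\ell}\le1/w$. The array for $\nu_w$ can be written as $X=Y+wZ$, where $Y$ and $Z$ are arrays for $\nu$ and $q\delta_1$ with disjoint supports. Since $\E\operatorname{rank}Z\le pq$, the rank inequality gives $\mu_w\to\mu$ as $w\to\infty$.

Let $(\lambda,\eta)$ be distributed as a limit point, as $n\to\infty$, of $\E\,p^{-1}\sum_i\delta_{(\lambda_i(X),\lambda_i(Z))}$. Then $\lambda^2$ has law $\mu_w$. By \eqref{eq:mirsky} and Lemma \ref{lem:mom}(ii), each moment of $\eta$ and of $\zeta=\lambda-w\eta$ is bounded uniformly in $w$.

Let $\Sigma$ be the finite set of nonzero singular values of $\{0,\pm1\}$-matrices with fewer than $4N$ nonzero entries. Consider the bipartite graph of the nonzero entries of $Z$. A union bound over connected subgraphs shows that a given row lies in a component with at least $4N$ edges with probability at most $Cq^{4N}$. The matrix $ZZ^T$ is block diagonal along the components. Hence
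\[
\PP\big(Q(\eta)\ne0\big)\le Cw^{-4N},\qquad\text{where}\quad Q(x)=x\prod_{z\in\Sigma}(1-x^2/z^2).
\]
Put $Q_w(x)=wQ(x/w)$. By the mean value theorem,
\[
|Q_w(\pm\lambda)|\le w|Q(\eta)|+C|\zeta|(1+\eta+|\zeta|)^{\deg Q}.
\]
By H\"older's inequality,
\[
w^{3N}\E|Q(\eta)|^{3N}\le w^{3N}\,\PP\big(Q(\eta)\ne0\big)^{3/4}\big(\E|Q(\eta)|^{12N}\big)^{1/4}\le C .
\]
So $F_w=P\circ Q_w$ satisfies $\int|F_w|^3d\hat\mu_w\le C$. Its degree does not depend on $w$, and $F_w\to P$ uniformly on compact subsets of $\mathbb C$. By uniform integrability, $\mathcal L_{\nu_w}(F_w)\to\mathcal L_\nu(P)$. Take $F=F_w/F_w(\ii)$.
\end{proof}

Start with $\nu^{(0)}=0$ and $\ell_1=1$. Suppose we have $\nu^{(m-1)}$, $\ell_m$, and polynomials $F_l$ for $1\le l<m$, of degree less than $\ell_m$, with $F_l(\ii)=1$ and $\mathcal L_{\nu^{(m-1)}}(F_l)<1/l$. Apply Lemma \ref{lem:add} with $\ell=\ell_m$ and $\epsilon=1/m$, and let $\ell_{m+1}=\ell'$.

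Adding $w^{1-2\ell_m}\delta_w$ raises the moment of order $2k$ by at most $1/w$ if $k<\ell_m$, and by at least $w$ if $k\ge\ell_m$. So we can choose
\[
w_m\ge\max\big(2^m,\ \Lambda_1,\dots,\Lambda_{\ell_{m+1}}\big)
\]
so large that $\nu^{(m)}=\nu^{(m-1)}+w_m^{1-2\ell_m}\delta_{w_m}$ keeps the earlier strict inequalities, and the lemma provides $F_m$.

Let $\nu=\sum_mw_m^{1-2\ell_m}\delta_{w_m}$. Its mass is at most $1$. Its moment of order $2k$ is finite, since the $m$th term contributes at most $2^{-m}$ once $\ell_m>k$. For $\ell_m\le k<\ell_{m+1}$ we have $M_{2k}\ge w_m\ge\Lambda_k$. Finally $\mathcal L_\nu(F_l)\le1/l$ for every $l$, by continuity. By (F1), $\{\beta_k\}$ is determinate, and Lemma \ref{lem:mom} shows that the LSD exists. \qed

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:krein}]
We use the classical construction of a rapidly decreasing entire function of small exponential type; compare \cite[Chapter IV]{K}. Put $\omega(r)=\phi(r+K)+\sqrt r$ and $r_m=\inf\{r\ge0:\omega(r)\ge m\}$. For $m_0$ large,
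\[
\sum_{m\ge m_0}\frac1{r_m}\le\int_{r_{m_0}}^\infty\frac{\omega(r)}{r^2}\,dr\le\frac1{2eK}.
\]
So
\[
\psi(z)=\prod_{m\ge m_0}\frac{\sin(ez/r_m)}{ez/r_m}
\]
is entire, of exponential type at most $1/(2K)$, and $\psi(\ii)\ge1$. For real $x$ every factor has modulus at most $1$, and those with $m\le\omega(|x|)$ have modulus at most $1/e$. Thus $|\psi(x)|\le e^{m_0-\omega(|x|)}$.

Let $P$ be a polynomial with $P(\ii)=1$, and put $F=P\psi$. On $\mathbb R$ the function $|F|$ tends to zero at infinity, so it attains its maximum $M$ at some point $r$. An entire function of exponential type at most $t$, bounded by $M$ on $\mathbb R$, satisfies $|F(\ii)|\le e^tM$ and Bernstein's inequality $|F'|\le tM$ on $\mathbb R$; see \cite{Bo}. Hence $M\ge e^{-1/(2K)}$, and $|F|\ge M/2$ on $I=[r-K,r+K]$.

On $I$ we have $|\psi|\le e^{m_0-\phi(|r|)}$, and \eqref{eq:lower} gives $\hat\mu(I)\ge\frac12e^{-\phi(|r|)}$. Therefore
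\[
\int|P|^2d\hat\mu\ge\frac{M^2}8\,e^{\phi(|r|)-2m_0}\ge\frac18\,e^{-1/K-2m_0}.
\]
This bound does not depend on $P$. By (F1), $\mu$ is indeterminate.
\end{proof}

\end{document}
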